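# On the Evaluation Complexity of Strongly Monotone Variational Inequalities under a One-Sided Lipschitz Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study variational inequalities on a known closed convex set in $R^n$ whose mapping satisfies

$$\mu\|u-v\|^2\le [F(u)-F(v)]^T(u-v)\le \ell\|u-v\|^2,\qquad \forall u,v\in R^n,$$

with known constants $0<\mu<\ell$. Such a mapping need not be Lipschitz continuous. Let $\kappa=(\ell-\mu)/\mu$, and suppose that $n\ge64$, $1/n\le\kappa\le n/\ln^2n$, and $\varepsilon$ is below an absolute constant. We prove that

$$\Theta\big(n+\sqrt{n\kappa}\,\ln(1/\varepsilon)\big)$$

evaluations of $F$ are necessary and sufficient to reduce a given bound on the distance to the solution by the factor $\varepsilon$. The upper bound is attained by a deterministic projection and contraction method that learns a skew-symmetric matrix. Its linear subproblems are solved exactly and use no evaluations. The lower bound holds for all randomized methods, already for unconstrained convex–concave problems. In the same range we also determine the complexity when $F$ has a known Lipschitz constant $L\ge16\ell$.

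**Key Words.** Variational inequality, One-sided Lipschitz condition, Projection and contraction, Secant update, Oracle complexity.

**AMS Classification.** 90C33, 90C60, 65K15, 47H05.

## 1. Introduction

Given a nonempty closed convex set $\Omega\subset R^n$ and a mapping $F:R^n\to R^n$, the problem VI$(\Omega,F)$ asks for a point $u^*\in\Omega$ with

$$F(u^*)^T(u-u^*)\ge0,\qquad\forall u\in\Omega. \tag{1}$$

He [10] built his projection and contraction (PC) methods on an unusual hypothesis. In place of Lipschitz continuity, he bounded from above the inner product that defines monotonicity. With an arbitrary scale and a modulus of strong monotonicity, the hypothesis reads

$$\mu\|u-v\|^2\le [F(u)-F(v)]^T(u-v)\le \ell\|u-v\|^2,\qquad \forall u,v\in R^n, \tag{2}$$

where $0\le\mu<\ell$. We put $\sigma=\ell-\mu$ and, if $\mu>0$, $\kappa=\sigma/\mu$.

Condition (2) restricts only the symmetric part of the Jacobian. It survives the addition of any skew-symmetric linear mapping, and it holds for the non-Lipschitz mapping $z\mapsto z+iz\ln|z|$ of the complex plane. It also holds for $F=(\nabla_x\Phi,-\nabla_y\Phi)$ whenever all the functions $\Phi(\cdot,y)$ and $-\Phi(x,\cdot)$ are $\mu$-strongly convex and $\ell$-smooth, however strongly $x$ and $y$ are coupled.

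The paper [10] ends with the hope that ill-conditioned problems admit better search directions than the extragradient one. Here we determine how much can be gained under (2).

A method is given $\Omega$, the constants $\mu>0$ and $\ell$, a point $u^0$, and a number $R\ge\|u^0-u^*\|$. It may also be given a Lipschitz constant $L$ of $F$; we write $L=\infty$ when none is assumed. It can evaluate $F$ anywhere in $R^n$ and must return a point within $\varepsilon R$ of $u^*$. Only evaluations of $F$ are counted. Our main result is that for

$$n\ge64,\qquad 1/n\le\kappa\le n/\ln^2n,\qquad 16\ell\le L\le\infty,\qquad \varepsilon\le\varepsilon_0,$$

with an absolute constant $\varepsilon_0>0$, the optimal worst-case number of evaluations is

$$\Theta\Big(\min\Big\{\frac L\mu\ln\frac1\varepsilon,\ \ n+\sqrt{n\kappa}\,\ln\frac1\varepsilon\Big\}\Big). \tag{3}$$

This holds for deterministic and for randomized methods (Theorems 3 and 4). For example, let $\ell=2\mu$ and $L\ge n\mu$. The standard bounds for extragradient and cutting plane methods are then of order at least $n$ per digit of accuracy. By (3), the true cost is of order $\sqrt n$ per digit after an initial cost of order $n$.

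For $\kappa>n/\ln^2n$ and $\varepsilon\le\min\{\varepsilon_0,1/\kappa\}$, our bounds differ by a factor $O(\ln n)$. For $\mu=0$ and bounded $\Omega$ we obtain a rate that involves no Lipschitz constant. Earlier work is discussed in Section 5.

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $P_\Omega$ for the projection on $\Omega$. A matrix $A$ is called skew if $A^T=-A$. Throughout, $0<\varepsilon\le1/2$ and $\Lambda=\ln(1/\varepsilon)$. The letters $C,C_1,C_2$ and the constants hidden in $O(\cdot)$ and $\Theta(\cdot)$ are absolute.

## 2. Some Inequalities for One-Sided Lipschitz Mappings

This section shows that a mapping satisfying (2) is close to a single skew matrix over a wide range of scales. We first consider a mapping $H:R^n\to R^n$ with

$$\big|[H(u)-H(v)]^T(u-v)\big|\le\|u-v\|^2,\qquad\forall u,v\in R^n. \tag{4}$$

**Lemma 1.** *Let $H$ satisfy (4), and let finitely many numbers $s_i$ and points $u_i$ satisfy $\sum s_i=0$ and $\sum s_iu_i=0$. Then, for every $o\in R^n$,*

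$$\Big\|\sum s_iH(u_i)\Big\|\le2\Big(\sum|s_i|\Big)^{1/2}\Big(\sum|s_i|\,\|u_i-o\|^2\Big)^{1/2}.$$

*Proof.* Let $\Delta=\sum s_iH(u_i)$, and assume $\Delta\neq0$. For every $w$,

$$\sum s_i[H(u_i)-H(w)]^T(u_i-w)=\sum s_iH(u_i)^Tu_i-\Delta^Tw.$$

Subtract these identities for $w=o\pm t\Delta/\|\Delta\|$ and use (4). This gives

$$2t\|\Delta\|\le2\sum|s_i|\big(\|u_i-o\|^2+t^2\big).$$

Divide by $2t$ and minimize over $t>0$. □

Applied to the vertices and the center of a parallelogram, Lemma 1 gives

$$\|H(u+x+y)-H(u+x)-H(u+y)+H(u)\|\le4\big(\|x\|^2+\|y\|^2\big)^{1/2}. \tag{5}$$

For a unit vector $x$ and $t,r>0$ it gives

$$\Big\|\frac{H(u+tx)-H(u)}t-\frac{H(u+rx)-H(u)}r\Big\|\le4\big(1+|\log_2(t/r)|\big). \tag{6}$$

Indeed, if $t/2\le r\le t$, the choice $o=u+tx/2$ bounds the left side by $2t/r\le4$. The general case follows by repeated halving.

Every point of a bounded set is an affine combination of $n+1$ fixed points with bounded coefficients. By Lemma 1, $H$ is therefore bounded on bounded sets, and by (6) it is continuous. Hence (2) implies that $F$ is continuous, and (1) has a unique solution when $\mu>0$.

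**Lemma 2.** *Let $H$ be odd and satisfy (4). Let $x_1,\dots,x_m$ be unit vectors, $m\ge2$, and let $z_1,\dots,z_m$ satisfy $\sum z_ix_i^T=0$. Then*

$$\Big|\sum z_i^TH(x_i)\Big|\le C\ln m\,\sum\|z_i\|.$$

*Proof.* We may write $z_i=\lambda_iy_i$ with $\|y_i\|=1$, $\lambda_i\ge0$, and $\sum\lambda_i=1$. Let $g_i$ be independent centered Gaussian variables with variances $\lambda_i$. Put $X=\sum g_ix_i$ and $Y=\sum g_iy_i$. We first show that

$$\Big(\mathbb E\Big\|H(X)-\sum g_iH(x_i)\Big\|^2\Big)^{1/2}\le C\ln m. \tag{7}$$

Pad the sum $X$ with zeros and compute it along a binary tree of depth $\lceil\log_2m\rceil$. A node that adds the partial sums $X'$ and $X''$ has the defect $H(X'+X'')-H(X')-H(X'')$. The defects on one level are independent, and they have mean zero because $H$ is odd. By (5) their second moments add up to at most $16$. Summing over the levels, we find that $H(X)-\sum H(g_ix_i)$ has $L^2$ norm at most $4\lceil\log_2m\rceil$.

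The vectors $H(g_ix_i)-g_iH(x_i)$ are also independent with mean zero. By (6) their norms are at most

$$4|g_i|\big(1+\big|\log_2|g_i|\big|\big)\le4\big[(1+\log_2m)|g_i|+g_i^2+1/m\big].$$

Their sum thus has $L^2$ norm at most $4(2+\sqrt3+\log_2m)$. This proves (7).

Since $\mathbb E\,YX^T=\sum z_ix_i^T=0$, the jointly Gaussian vectors $X$ and $Y$ are independent. Hence $\mathbb E\,Y^TH(X)=0$ and

$$\sum z_i^TH(x_i)=\mathbb E\,Y^T\Big[\sum g_iH(x_i)-H(X)\Big].$$

As $\mathbb E\|Y\|^2=1$, the assertion follows from (7) and the Cauchy–Schwarz inequality. □

**Theorem 1.** *There is a constant $C_1\ge1$ with the following property. If $F$ satisfies (2), $c\in R^n$, and $r>0$, then there is a skew matrix $A$ such that*

$$\|F(u)-F(v)-A(u-v)\|\le t\Big[\mu+C_1\sigma\Big(\ln(2n)+\Big|\ln\frac tr\Big|\Big)\Big] \tag{8}$$

*whenever $\|u-c\|\le2r$ and $t=\|u-v\|>0$.*

*Proof.* The mapping $H(x)=[F(c+rx)-\mu rx]/(\sigma r)$ satisfies (4), and so does its odd part $h(x)=[H(x)-H(-x)]/2$. For unit vectors $x_1,\dots,x_m$, the duality formula for the distance to a subspace gives

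$$\min_{A\text{ skew}}\ \max_i\|h(x_i)-Ax_i\|=\max\Big\{\sum z_i^Th(x_i):\ \sum\|z_i\|\le1,\ \ \sum z_ix_i^T\text{ symmetric}\Big\}.$$

For feasible $z_i$, take a spectral decomposition $\sum z_ix_i^T=\sum_{j=1}^n\nu_jq_jq_j^T$. The triangle inequality for the trace norm gives $\sum|\nu_j|\le1$, and (4) gives $|q_j^Th(q_j)|\le1$. Apply Lemma 2 to the pairs $(x_i,z_i)$ and $(q_j,-\nu_jq_j)$. It shows that the maximum above is at most $1+2C\ln(m+n)$.

Put $K=1+2C\ln(n^2+2n)$. For a unit vector $x$, consider the set of skew matrices $A$ such that $\|h(y)-Ay\|\le K$ holds for $y=x$ and for every coordinate vector $y$. These sets are compact and convex, they lie in a space of dimension less than $n^2$, and any $n^2$ of them have a common point. By Helly's theorem there is one skew matrix $A$ with $\|h(x)-Ax\|\le K$ for all unit $x$.

For unit $x$ and $\|u\|\le2$, inequality (5) gives

$$\|H(x)-H(0)-h(x)\|\le3,\qquad\|H(u+x)-H(u)-H(x)+H(0)\|\le9.$$

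Together with (6), this yields

$$\|H(u+tx)-H(u)-tAx\|\le t\,(K+16+4|\log_2t|),\qquad t>0.$$

Returning to $F$, we obtain (8) with the matrix $\sigma A$. □

## 3. A Projection and Contraction Method with a Skew Model

Let $\beta>0$, let $B$ be a skew matrix, and let $u\in R^n$. Define $v$ by

$$v=P_\Omega\big[u-\beta\big(F(u)+B(v-u)\big)\big]. \tag{9}$$

This is a linear variational inequality with the positive definite matrix $I+\beta B$. It has a unique solution, and once $F(u)$ is known it does not involve $F$. We assume that it is solved exactly. Set

$$e=u-v,\qquad p=F(u)-F(v)-Be,\qquad d=e-\beta p. \tag{10}$$

For $B=0$, the vectors $e$ and $d$ are the residual and the search direction of [10]. The variational characterization of the projection in (9) is

$$[d-\beta F(v)]^T(v-w)\ge0,\qquad\forall w\in\Omega. \tag{11}$$

Let $u^*$ be a solution. By (1) and (2), $F(v)^T(v-u^*)\ge\mu\|v-u^*\|^2$, and therefore

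$$d^T(v-u^*)\ge\beta\mu\|v-u^*\|^2. \tag{12}$$

If $e=0$, then $u$ is a solution. Otherwise we test whether

$$\beta\|p\|\le\tfrac12\|e\|. \tag{13}$$

If (13) holds, we take He's contraction step

$$u^+=u-\rho d,\qquad\rho=e^Td/\|d\|^2. \tag{14}$$

If it fails, we keep $u$ and correct the model by the skew secant update

$$B^+=B+(pe^T-ep^T)/\|e\|^2. \tag{15}$$

**Theorem 2.** *Let $F$ satisfy (2). If $e\neq0$ and (13) holds, then $\rho\ge1/2$, $e^Td\ge\frac{\sqrt3}2\|e\|\,\|d\|$, and*

$$\|u^+-w\|^2\le\|u-w\|^2-\tfrac34\|e\|^2-2\rho\beta F(v)^T(v-w),\qquad\forall w\in\Omega. \tag{16}$$

*If also $\beta\mu\le3/4$, then every solution $u^*$ satisfies*

$$\|u^+-u^*\|^2\le(1-\beta\mu/2)\,\|u-u^*\|^2. \tag{17}$$

*Proof.* Condition (13) says that $\|e-d\|\le\|e\|/2$, that is, $2e^Td\ge\|d\|^2+\frac34\|e\|^2$. The first two assertions follow. Now

$$\|u^+-w\|^2=\|u-w\|^2-\frac{(e^Td)^2}{\|d\|^2}-2\rho\,d^T(v-w),$$

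and (11) gives (16). For $w=u^*$ the decrease in (16) is at least

$$\beta\mu\big(\|e\|^2+\|v-u^*\|^2\big)\ge\tfrac12\beta\mu\|u-u^*\|^2.\qquad\square$$

It remains to bound the number of failures of (13). Let $B(u,r)$ be the skew part of the matrix whose columns are the forward difference quotients of $F$ at $u$, with step $r$, in the coordinate directions. It costs $n+1$ evaluations. Given a number $S\ge\ln(5n)$, we choose

$$\beta=\frac1{16C_1(\mu+\sigma S)}. \tag{18}$$

We call $e$ *short* if $\|e\|<r\exp(-S)$.

**Lemma 3.** *Let $F$ satisfy (2), let $u^*$ be a solution, and let $u^0,u^1,\dots$ be any points within $2r$ of $u^*$. Put $B^0=B(u^0,r)$, and compute $v^k,e^k,p^k,d^k$ from $u^k$ and $B^k$ with the step (18). Obtain $B^{k+1}$ from (15) if (13) fails, and put $B^{k+1}=B^k$ otherwise. Stop at the first short $e^k$.*

*Then (13) fails at most $n$ times before the process stops. If it stops at index $k$, then*

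$$\|d^k\|\le2\sqrt n\,r\exp(-S). \tag{19}$$

*Proof.* Take $A$ from Theorem 1 with $c=u^*$. By (18),

$$\beta\|F(u^k)-F(w)-A(u^k-w)\|\le\frac t{16}\Big(1+\frac{|\ln(t/r)|}S\Big),\qquad t=\|u^k-w\|, \tag{20}$$

where the right side is read as $0$ for $t=0$. Put $E^k=\beta(A-B^k)$. Taking the skew part is an orthogonal projection in the space of matrices, so (20) with $t=r$ gives $\|E^0\|_F\le\sqrt n/16$. We show by induction that $\|E^k\|_F$ does not increase. Assume $\|E^k\|_F\le\sqrt n/16$ and drop the index $k$.

First we bound $e$ from above. Adding (11) with $w=u^*$ to $\beta F(u^*)^T(v-u^*)\ge0$, and using that $B$ is skew, we get

$$\|v-u^*\|^2\le(v-u^*)^T\big\{(u-u^*)-\beta[F(u)-F(u^*)-B(u-u^*)]\big\}.$$

By (20), $\|v-u^*\|\le2r+\sqrt n\,r/8+r/4$. Hence $\|e\|\le5\sqrt n\,r\le r\exp(S)$.

Suppose that $e$ is not short, so that $|\ln(\|e\|/r)|\le S$. Put $x=e/\|e\|$ and $y=\beta p/\|e\|$. By (20), $y=Ex+\eta$ with $\|\eta\|\le1/8$. If (13) fails, then $\|y\|>1/2$ and $E^+=E-(yx^T-xy^T)$. Consequently,

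$$\|E^+\|_F^2\le\|E\|_F^2-4y^T(y-\eta)+2\|y\|^2\le\|E\|_F^2-\|y\|^2\le\|E\|_F^2-\tfrac14.$$

This completes the induction and bounds the number of failures by $n/64$.

Suppose finally that $e$ is short, and let $t=\|e\|$. Since $S\ge1$, we have $t\ln(r/t)\le Sr\exp(-S)$. Now (20) gives

$$\|d\|\le\|e\|+\beta\|p\|\le(1+\sqrt n/16+1/8)\,r\exp(-S),$$

which implies (19). □

Let $\mu>0$, and put $S_0=4\ln(192C_1n(1+\kappa))$. For every $S\ge S_0$,

$$\exp(S/2)\ge\frac S4\exp(S/4)\ge48C_1n(1+\kappa)S\ge\frac{3\sqrt n}{\beta\mu}.$$

Thus, if $S\ge S_0$ and the process of Lemma 3 stops at index $k$, inequalities (12) and (19) give

$$\|u^k-u^*\|\le\|e^k\|+\frac{\|d^k\|}{\beta\mu}\le r\exp(-S/2). \tag{21}$$

One model therefore lasts for a number of digits proportional to $S$. It costs $O(n)$ evaluations, while each digit costs $O(1+\kappa S)$ contraction steps. Balancing these costs leads to the following method.

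**PC Method with a Skew Model (under assumption (2) with $\mu>0$).**

Let $S=S_0+\sqrt{n/\kappa}$ and take $\beta$ from (18). Start with $u:=u^0$ and $r:=R$.

1. Begin a new stage by setting $B:=B(u,r)$.
2. Compute $v,e,p,d$ from (9) and (10).
3. If $e$ is short, set $r:=r\exp(-S/2)$ and go to 1.
4. If (13) holds, update $u$ by (14). Otherwise update $B$ by (15). Go to 2.

**Theorem 3.** *Let $F$ satisfy (2) with $\mu>0$, and let $\|u^0-u^*\|\le R$. The distance from the iterates of the method to $u^*$ never increases. It is at most $\varepsilon R$ after*

$$O\Big(n+\big[1+\sqrt{n\kappa}+\kappa\ln(2n+\kappa)\big]\Lambda\Big)$$

*evaluations of $F$. For $n\ge2$ and $1/n\le\kappa\le n/\ln^2n$, this is $O(n+\sqrt{n\kappa}\,\Lambda)$.*

*Proof.* The first assertion follows from (17). By induction using (21), all iterates of a stage lie within $r$ of $u^*$, so Lemma 3 applies to every stage.

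Until the accuracy is reached, at most $1+2\Lambda/S$ stages are begun. Each uses $O(n)$ evaluations apart from its contraction steps. By (17), the total number of contraction steps is at most $1+4\Lambda/(\beta\mu)$, and each uses two evaluations. The total is

$$O\big(n+(n/S+1+\kappa S)\Lambda\big).$$

Now use $n/S\le\sqrt{n\kappa}$ and $\kappa S=\sqrt{n\kappa}+\kappa S_0$. In the range of the last assertion, both $1$ and $\kappa\ln n$ are at most $\sqrt{n\kappa}$. □

If $F$ has a Lipschitz constant $L$, one may instead keep $B=0$ and take $\beta=1/(2L)$. Then (13) always holds, and (17) gives the familiar bound $O(L\Lambda/\mu)$. This completes the upper bound in (3).

For $\Omega=R^n$, equation (9) becomes $e=\beta(I+\beta B)^{-1}F(u)$. One inversion per stage and rank-two updates of the inverse then give an average of $O(n^2)$ arithmetic operations per evaluation.

Lemma 3 has two further consequences. The first is useful when $\kappa$ is large.

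**Corollary 1.** *Under the assumptions of Theorem 3, a point within $\varepsilon R$ of $u^*$ can be found with $O(n\ln[(n+\kappa)/\varepsilon])$ evaluations.*

*Proof.* Apply Lemma 3 with $r=R$ and $S=S_0+2\Lambda$. Let $u^k$ be the center of gravity of a convex body, which initially is the ball $K_0$ of radius $R$ about $u^0$. Whenever $e^k$ is not short and (13) holds, intersect the body with $\{w:(d^k)^T(w-u^k)\le0\}$.

At such a step, (12) and Theorem 2 give

$$(d^k)^T(u^k-u^*)\ge(d^k)^Te^k\ge\tfrac12\|d^k\|R\exp(-S).$$

So the set $u^*+\frac14\exp(-S)(K_0-u^*)$ is never cut. By Grünbaum's theorem [8], a hyperplane through the center of gravity of a convex body leaves at least the fraction $\exp(-1)$ of the volume on each side. Hence a short $e^k$ occurs after $O(nS)$ cuts and at most $n$ failures, and (21) applies. □

The second consequence concerns $\mu=0$, which is the setting of [10].

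**Corollary 2.** *Let $F$ satisfy (2) with $\mu=0$, and let $\Omega$ lie in the ball of radius $R$ about $u^0$. For every integer $K\ge1$, one can find with $O(n+K)$ evaluations a point $\bar v\in\Omega$ such that*

$$F(w)^T(\bar v-w)\le\frac{16C_1\ell R^2\ln(5nK)}K,\qquad\forall w\in\Omega.$$

*Proof.* A solution exists because $\Omega$ is compact and $F$ is continuous. Run one stage with $r=R$ and $S=\ln(5nK)$, until $e$ is short or $K$ contraction steps have been taken. By (17), Lemma 3 applies and gives the number of evaluations. The asserted bound equals $R^2/(\beta K)$.

If $e$ is short, take $\bar v=v$. Monotonicity, (11), and (19) give

$$F(w)^T(v-w)\le2R\|d\|/\beta\le R^2/(\beta K).$$

Otherwise let $\bar v$ be the mean of the points $v$ of the $K$ contraction steps, with weights $\rho\ge1/2$. Summing (16) and using monotonicity gives the same bound. □

## 4. Lower Bounds

We now show that the cost of relearning the skew part cannot be avoided. The hard mapping consists of independent linear problems placed in nested balls. We first need a linear problem that resists a number of products proportional to its dimension. All procedures are assumed to be measurable.

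**Lemma 4.** *Let $m=4q$ with an integer $q\ge1$, let $\theta>0$ and $a=\exp(-\theta)$, and let $b\in\mathbb C^m$ be a unit vector. Let $U$ be a Haar distributed unitary matrix and $x=(I-aU)^{-1}b$. Suppose that a deterministic procedure adaptively requests $q$ products, each of the form $Uv$ or $U^*w$. Let $V$ be the complex span of these vectors $v$ and $U^*w$. Then*

$$\mathbb E\ln\operatorname{dist}(x,V)\ge\tfrac12\ln q-1-m\theta.$$

*Proof.* We use the sub-mean inequality. If $g$ is a vector function holomorphic near the closed unit disc, then the mean of $\ln\|g(\omega)\|$ over $|\omega|=1$ is at least $\ln\|g(0)\|$. Equality holds if $g$ is scalar and has no zero in the closed disc.

After $j$ products, $U$ is known on a subspace $V_j$. Put $X_j=V_j^\perp$ and $Y_j=(UV_j)^\perp$. We remove known components from each request and replace redundant requests by new ones, which can only enlarge $V$. Each step then reveals unit vectors $v\in X_j$ and $w=Uv\in Y_j$.

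Given the history, $U:X_j\to Y_j$ is a uniformly distributed isometry, by the invariance of Haar measure. Thus one of $v,w$ is chosen by the procedure, and the other is uniform on the unit sphere of a space of dimension $m_j=m-j$. We will extend the procedure to $2q$ steps. The estimates (23) and (24) below hold for any extension.

*Elimination.* Let $x_j$ be the projection of $x$ on $X_j$. We construct $b_j\in X_j$ and $T_j:Y_j\to X_j$, determined by the history, such that

$$x_j=b_j+T_jUx_j,\qquad\|T_j\|\le a. \tag{22}$$

Start with $b_0=b$ and $T_0=aI$. At step $j$, write $T=T_j$ and $\alpha=v^*Tw$, and let $P$ be the projection on $X_{j+1}$. Note that $|\alpha|\le a<1$. Eliminating the unknown $v^*x_j$ from (22) gives

$$b_{j+1}=P\Big(b_j+\frac{v^*b_j}{1-\alpha}\,Tw\Big),\qquad T_{j+1}y=PT\Big(y+\frac{v^*Ty}{1-\alpha}\,w\Big),\quad y\in Y_{j+1}.$$

With $s=v^*Ty/(1-\alpha)$ we have $T(y+sw)=T_{j+1}y+sv$. Therefore

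$$\|T_{j+1}y\|^2+|s|^2\le a^2(\|y\|^2+|s|^2),$$

and $\|T_{j+1}\|\le a$.

The variables $|\det T_j|$ and $\|b_j\|$ are bounded, so their logarithms have expectations in $[-\infty,\infty)$. The next two steps show inductively that these are finite. In particular, $T_j$ is invertible and $b_j\ne0$ almost surely.

*The determinant.* The map $T_{j+1}$ is the Schur complement of the entry $\alpha-1$ in $T-vw^*$. Hence

$$|1-\alpha|\,|\det T_{j+1}|=|\det T|\,|1-w^*T^{-1}v|.$$

Average over the phase of the random one of $v,w$. Conditionally on the history, this gives $\mathbb E\ln|1-\alpha|=0$ and $\mathbb E\ln|1-w^*T^{-1}v|\ge0$. It follows that

$$\mathbb E\ln|\det T_j|\ge\ln|\det T_0|=-m\theta. \tag{23}$$

*The right-hand side.* We claim that, conditionally on the history,

$$\mathbb E\ln\|b_{j+1}\|\ge\ln\|b_j\|-\frac{1-\ln|\det T_j|}{m_j-2}. \tag{24}$$

By homogeneity assume $\|b_j\|=1$. Since $\mathbb E\ln|1-\alpha|=0$, we may replace $b_{j+1}$ by

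$$g=(1-\alpha)b_{j+1}=Pb_j+\big[(v^*b_j)PTw-\alpha Pb_j\big].$$

Suppose that $v$ is the random vector. A change of its phase leaves $P$ fixed and multiplies the bracket by a unimodular number. So

$$\mathbb E\ln\|g\|\ge\mathbb E\ln\|Pb_j\|=-\frac1{2(m_j-1)},$$

because $\|Pb_j\|^2$ has the Beta$(m_j-1,1)$ distribution. This implies (24).

Suppose that $w$ is the random vector. Write $b_j=\gamma v+\gamma'v'$ with a unit vector $v'\in X_j$ orthogonal to $v$. Let $P'$ be the projection on the orthogonal complement of $v,v'$ in $X_j$. Then $g=(\gamma'+\xi)v'+\gamma P'Tw$, where $\xi$ is linear in $w$. By concavity of the logarithm,

$$\ln\|g\|^2\ge|\gamma'|^2\ln|1+\xi/\gamma'|^2+|\gamma|^2\ln\|P'Tw\|^2,$$

with the first term omitted if $\gamma'=0$. The first term has nonnegative mean, and $\|P'Tw\|\le1$. Hence $\mathbb E\ln\|g\|^2\ge\mathbb E\ln\|P'Tw\|^2$.

Let $s_1,\dots,s_{m_j-2}$ be the nonzero singular values of $P'T$. By interlacing and $\|T\|\le1$, their product is at least $|\det T|$. In a basis of right singular vectors, $\|P'Tw\|^2=\sum s_i^2|w_i|^2$. The sum $W=\sum_{i\le m_j-2}|w_i|^2$ has the Beta$(m_j-2,2)$ distribution, so

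$$\mathbb E\ln W=-\frac1{m_j-1}-\frac1{m_j-2}.$$

Concavity with the exchangeable weights $|w_i|^2/W$ gives

$$\mathbb E\ln\|P'Tw\|^2\ge\mathbb E\ln W+\frac{\sum\ln s_i^2}{m_j-2}\ge-\frac{2\,(1-\ln|\det T|)}{m_j-2}.$$

This proves (24).

*Conclusion.* For $j\le2q-2$ we have $m_j-2\ge2q$. By (23) and (24),

$$\mathbb E\ln\|b_j\|\ge-1-m\theta,\qquad j<2q.$$

For $q\le j<2q$, extend the procedure by requesting $Uv_j$ with $v_j=b_j/\|b_j\|$. These $q$ vectors are orthonormal and orthogonal to $V$. By (22), $v_j^*x=v_j^*(I-T_jU)^{-1}b_j$, where $U$ is restricted to $X_j$.

The conditional law of this restriction is invariant under multiplication by a unimodular $\omega$. The sub-mean inequality for $\omega\mapsto v_j^*(I-\omega T_jU)^{-1}b_j$ gives $\mathbb E\ln|v_j^*x|\ge\mathbb E\ln\|b_j\|$. Finally, by the inequality of arithmetic and geometric means,

$$\ln\operatorname{dist}(x,V)\ge\frac12\ln\sum_{j=q}^{2q-1}|v_j^*x|^2\ge\frac12\ln q+\frac1q\sum_{j=q}^{2q-1}\ln|v_j^*x|.$$

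Take expectations. □

We next pass to real skew matrices. Split the coordinates of $R^n$ into two blocks of sizes $\lceil n/2\rceil$ and $\lfloor n/2\rfloor$, and let $J=\operatorname{diag}(I,-I)$ accordingly. Thus $J\nabla\Phi=(\nabla_x\Phi,-\nabla_y\Phi)$.

**Lemma 5.** *Let $k$ be a positive integer with $32k\le n$, and let $1/k\le\tau\le1/2$. There are a fixed vector $f$ with $\|f\|\le1$ and a random skew matrix $A$ with the following properties.*

*(a) Always, $\|A\|\le2$, $JA$ is symmetric, and $\zeta=(\tau I+A)^{-1}f$ satisfies $\|\zeta\|\le1$.*

*(b) If a deterministic procedure chooses $y_1,\dots,y_k$, each from the products of $A$ with the preceding ones, then*

$$\Pr\Big\{\min_i\|y_i-\zeta\|\le\exp(-102k\tau)\Big\}\le1/9.$$

*Proof.* Use Lemma 4 with $q=2k$, $m=8k$, and $\theta$ defined by $2\sinh(\theta/2)=\tau$. Then $\tau/2\le\theta\le\tau$ and $\tau=(1-a)/\sqrt a$. Identify $16k$ coordinates of each block with $\mathbb C^m$. On these coordinates put

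$$A(x,y)=\big((I-U^*)y,\ -(I-U)x\big),\qquad f=\tfrac16\sqrt{1-a^2}\,\big(a^{-1/2}b,\,-b\big),$$

and extend $A$ and $f$ by zero. Substitution shows that

$$\zeta=\tfrac16\big(z,\,-\sqrt a\,Uz\big),\qquad z=\sqrt{1-a^2}\,(I-aU)^{-1}b.$$

The Neumann series and the phase invariance of $U$ give $\mathbb E\|z\|^2=1$. So the event $\|z\|\le4$ has probability at least $15/16$. On this event $\|\zeta\|\le1$.

Each product $Ay_i$ is obtained from one product with $U$ and one with $U^*$. The first complex component of every $y_i$ then lies in $V$. With $Z=\ln\operatorname{dist}(z,V)$, we therefore have $\|y_i-\zeta\|\ge\frac16\exp(Z)$ for all $i$.

Since $2k(1-a^2)\ge2k\theta\ge1$, Lemma 4 gives $\mathbb EZ\ge-1-8k\tau\ge-9k\tau$. Also $\mathbb E\max\{Z,0\}\le\mathbb E\|z\|^2=1$. Hence $\mathbb E\max\{-Z,0\}\le10k\tau$, and $\Pr\{Z\le-100k\tau\}\le1/10$ by Markov's inequality. The event in (b) thus has probability at most $1/10$.

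Now condition the law of $U$ on $\|z\|\le4$. Then (a) holds, and the probability in (b) is at most $\frac{16}{15}\cdot\frac1{10}<\frac19$. □

The next lemma confines this linear problem to a bounded region and frees a small ball around its solution. Put

$$\lambda_0=\min\{\mu,\sigma/2\},\qquad\nu=\mu+\lambda_0,\qquad\chi_0=\nu/\tau.$$

**Lemma 6.** *There is a constant $C_2$ with the following property. Let $A,f,\zeta$ be as in Lemma 5, and let*

$$D\ge C_2\big[1+\ln(\sigma/\lambda_0)+\ln(\chi_0/\lambda_0)+\chi_0/\sigma\big]. \tag{25}$$

*Then there is a smooth mapping $G=J\nabla\Phi$ whose Jacobian everywhere has symmetric part between $\mu I$ and $\ell I$ and norm at most $\ell+2\chi_0$, and such that*

*(a) $G(z)=\nu z$ if $\|z\|\ge\exp(4D)$;*

*(b) $G(z)=\nu(z-\zeta)$ if $\|z-\zeta\|\le\exp(-4D)$;*

*(c) if $\|z-\zeta\|\ge\exp(-D)$, then $G(z)$ is a function of $z$ and $Az$ that does not otherwise depend on $A$.*

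*Proof.* Fix a smooth nondecreasing function $\varphi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Define

$$\lambda(t)=\lambda_0\Big(\frac\sigma{2\lambda_0}\Big)^{\varphi(t/D)-\varphi(t/D-2)},\qquad\chi(t)=\chi_0\,\varphi(t/D-1),$$

$$M(t)=J\big[(\mu+\lambda(t))I+\chi(t)A\big].$$

The matrix $M(t)$ is symmetric. It equals $\nu J$ for $t\le0$ and $M_1:=\chi_0J(\tau I+A)$ for $t\ge3D$. We have $\lambda_0\le\lambda\le\sigma/2$, and $\chi$ varies only where $\lambda=\sigma/2$. If $C_2$ is large enough, (25) therefore implies

$$3\big(\|M'(t)\|+\|M''(t)\|\big)\le\lambda(t)\qquad\text{for all }t.$$

With $\hat z=z/\|z\|$, the Hessian of $\frac12z^TM(\ln\|z\|)z$ is

$$M+M'\hat z\hat z^T+\hat z\hat z^TM'+\tfrac12(\hat z^TM'\hat z)(I-2\hat z\hat z^T)+\tfrac12(\hat z^TM''\hat z)\hat z\hat z^T.$$

So $J$ times this Hessian has the form

$$(\mu+\lambda)I+\chi A+E,\qquad\|E\|\le\lambda\le\sigma/2,\quad0\le\chi\le\chi_0. \tag{26}$$

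Every matrix of this form satisfies the required bounds. The same computation applies when $M(t)$ is replaced by $M(4D\pm t)$. Now put

$$\Psi(z)=\tfrac12z^TM(4D-\ln\|z\|)z-\chi_0\,\varphi\big(2-2\exp(-D)\|z\|\big)\,z^TJf,$$

with $\Psi(0)=0$. The second term is supported in the ball $\|z\|\le\exp(D)$, where the first term equals $\frac12z^TM_1z$. Its Hessian has norm at most $C\chi_0\exp(-D)\le\lambda_0$, by (25). Thus $J\nabla^2\Psi$ has the form (26) everywhere. The gradient $\nabla\Psi(z)$ can be computed from $z$ and $Az$.

For $\|z\|\le2$ we have $J\nabla\Psi(z)=\chi_0[(\tau I+A)z-f]$, and so

$$\Psi(z)=\Psi(\zeta)+\tfrac12(z-\zeta)^TM_1(z-\zeta).$$

Let $\Phi=\Psi$ outside the ball $\|z-\zeta\|\le\exp(-D)$. Inside this ball let

$$\Phi(z)=\Psi(\zeta)+\tfrac12(z-\zeta)^TM(4D+\ln\|z-\zeta\|)(z-\zeta),$$

extended continuously to $z=\zeta$. Then $\Phi$ is smooth, $J\nabla^2\Phi$ has the form (26), and (a)–(c) hold. □

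**Theorem 4.** *Let $n\ge64$, $1/n\le\kappa\le n/\ln^2n$, $16\ell\le L\le\infty$, and $\varepsilon\le\varepsilon_0:=\exp(-102)$. Let $\Omega=R^n$. Consider the smooth mappings $F=J\nabla\Phi$ that satisfy (2), are $L$-Lipschitz, and have $\|u^0-u^*\|\le R$. Suppose that, for each of them, a randomized method uses at most $N$ evaluations and returns a point within $\varepsilon R$ of $u^*$ with probability at least $1/2$. Then*

$$N\ge\frac1C\min\Big\{\frac L\mu\Lambda,\ \ n+\sqrt{n\kappa}\,\Lambda\Big\}.$$

*Proof.* By translation and scaling we may take $u^0=0$ and any convenient $R$. By averaging, it suffices to find distributions of mappings on which every deterministic method with too few evaluations succeeds with probability less than $1/2$. We treat the output as query number $N+1$.

*One linear problem.* Apply Lemma 5 with

$$k=\Big\lfloor\min\Big\{\frac n{32},\frac{L\Lambda}{408\mu}\Big\}\Big\rfloor\ge2,\qquad\tau=\max\Big\{\frac1k,\frac{4\mu}L\Big\}.$$

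Then $102k\tau\le\Lambda$. The mapping $F(u)=\mu u+(\mu/\tau)(Au-f)$ belongs to the class, with $u^*=\zeta$ and $R=1$. If $N<k$, the method succeeds with probability at most $1/9$. Hence

$$N\ge C^{-1}\min\{n,\ L\Lambda/\mu\}. \tag{27}$$

*Nested problems.* Let $Q=\min\{L/\mu,\sqrt{n\kappa}\}$, so that $1\le Q\le n/\ln n$. We now use Lemmas 5 and 6 with

$$k=\lfloor n/32\rfloor,\qquad\tau=\min\{1/2,\ 64/Q\}.$$

Here $k\tau\ge1$ and $\tau\ge8\mu/L$, and the latter gives $\ell+2\chi_0\le L$. Moreover,

$$k\tau\le\frac{2n}Q,\qquad\frac{\chi_0}\sigma\le\frac{4Q}\kappa\le\frac{4n}Q,$$

and both logarithms in (25) are $O(\ln n)=O(n/Q)$. We can therefore take $D=Cn/Q$ so that (25) holds and $D\ge102k\tau$.

Let $K=\lfloor\Lambda/(8D)\rfloor$, and suppose first that $K\ge1$. Draw independent copies $A_0,\dots,A_{K-1}$ of $A$, with corresponding $\zeta_j$ and $G_j$. Put

$$r_j=\exp(-8Dj),\qquad c_0=0,\qquad c_{j+1}=c_j+r_j\zeta_j,$$

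$$F(u)=\nu u+\sum_{j=0}^{K-1}\Big[r_jG_j\Big(\frac{u-c_j}{r_j}\Big)-\nu(u-c_j)\Big].$$

Let $\mathcal B_j$ be the closed ball of radius $r_j\exp(4D)$ about $c_j$. Let $\mathcal E_j$ be the closed ball of radius $r_j\exp(-D)$ about $c_{j+1}$. Then $\mathcal B_{j+1}\subset\mathcal E_j\subset\mathcal B_j$.

By Lemma 6, the $j$th bracket vanishes outside $\mathcal B_j$ and equals the constant $\nu(c_j-c_{j+1})$ on $\mathcal B_{j+1}$. At every point, the Jacobian of $F$ is therefore a Jacobian of one $G_j$, and $F$ belongs to the class. On $\mathcal B_K$ we have $F(u)=\nu(u-c_K)$. Thus $u^*=c_K$, and we may take $R=2$. Since $2\varepsilon\le r_{K-1}\exp(-D)$, a successful output lies in $\mathcal E_{K-1}$.

Let $t_j$ be the number of the first query in $\mathcal E_j$, with $t_j=\infty$ if there is none, and let $t_{-1}=1$. The $t_j$ are nondecreasing. Call level $j$ *fast* if $t_{j-1}<\infty$ and $t_j<t_{j-1}+k$.

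Outside $\mathcal E_j$, the values of $F$ do not depend on $A_{j+1},A_{j+2},\dots$. So $t_j$ and the queries up to number $t_j$ are determined by $A_0,\dots,A_j$.

Now fix $A_0,\dots,A_{j-1}$ with $t_{j-1}<\infty$. By Lemma 6(c), the value of $F$ at a point $u\notin\mathcal E_j$ is given by a fixed formula in $u$ and $A_j(u-c_j)/r_j$. Run the method from query $t_{j-1}$ onward, answering by this formula. This is a procedure of the kind considered in Lemma 5(b), and its queries agree with the true ones up to and including number $t_j$. Hence level $j$ is fast with probability at most $1/9$.

If $N\le kK/2$ and the method succeeds, then $\sum_j(t_j-t_{j-1})\le N$, so at least $K/2$ levels are fast. By Markov's inequality this has probability at most $2/9$. Therefore $N>kK/2$, which gives

$$N\ge C^{-1}Q\Lambda. \tag{28}$$

If $K=0$, then $Q\Lambda\le8DQ=O(n)$ and $Q\Lambda\le L\Lambda/\mu$, so (28) follows from (27). Adding (27) and (28) proves the theorem. □

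Theorem 4 completes the proof of (3). If $\kappa>n/\ln^2n$, the class contains the one with $\kappa=n/\ln^2n$. Under the other hypotheses of Theorem 4, and for $\varepsilon\le1/\kappa$, that theorem and the upper bounds of Section 3 place the complexity between

$$C^{-1}\min\Big\{\frac L\mu,\frac n{\ln n}\Big\}\Lambda\qquad\text{and}\qquad C\min\Big\{\frac L\mu,\ n\Big\}\Lambda.$$

We do not close this logarithmic gap.

## 5. Relationship to Existing Methods and Bounds

With $B=0$, formulas (9), (10), and (14) give the method of He [10] in the Euclidean metric. That method converges under the one-sided condition, but the constant in its estimate [10, (19)] must depend on $F$. Indeed, let $\Omega=R^2$ and let $F$ be $t$ times a rotation through a right angle. Then the inner product in (2) vanishes, while the steplength is $\rho=1/(1+t^2)$ for $\beta=1$. Theorem 4 shows that no method has a linear rate depending on $\mu$ and $\ell$ alone. Theorem 3 shows that the dimension is the only further parameter needed.

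He suggested improving the directions by a symmetric positive definite matrix. We use instead the nonsymmetric matrix $I+\beta B$. This reduces the nonlinear problem to monotone linear variational inequalities, the problem class of [9].

For Lipschitz mappings, the bound $O(L\Lambda/\mu)$ is classical for the extragradient method of Korpelevich [15]; see Tseng [23]. Cai, Gu, and He [4] proved an $O(1/K)$ rate for PC methods on monotone Lipschitz problems. Corollary 2 uses the same averaging, with $\ell\ln(5nK)$ in place of $L$. Cutting plane methods [11], [18] use on the order of $n$ evaluations per digit and do not exploit (2). The use of an extragradient step to obtain a strict cut, as in Corollary 1, appears in [1]. The methods of [5] and [16] treat a gradient part and a remaining part separately, but they need access to the decomposition.

The closest predecessor of our method is the quasi-Newton proximal extragradient method of Jiang and Mokhtari [12]. It also learns a matrix from rejected trial steps and measures progress in the Frobenius norm, a device that goes back to [3]. Its analysis assumes a Lipschitz mapping and, for superlinear convergence, a Lipschitz Jacobian. Under (2) there may be no Jacobian at the solution, and Theorem 1 supplies a substitute for a limited range of scales. A relative error test followed by a projection on a hyperplane, as in (13) and (14), is the scheme of Solodov and Svaiter [22].

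That bounded strain permits logarithmically growing rotation was observed by John [13]. Estimates of the type (5) and (6) are known from Reimann's work on quasiconformal flows [21]. What the method needs in addition is the logarithmic dependence on $n$ in Theorem 1. The tree argument for (7) is adapted from the theory of twisted Hilbert spaces [7], [14], and the Gaussian argument in Lemma 2 is in the spirit of Maurey's extension theorem [17].

Lower bounds in terms of the Lipschitz constant are known from linear problems whose dimension is at least the number of evaluations [19], [24]. Dereziński, Epperly, and Meyer [6] proved such a bound for randomized matrix–vector methods. Conditional invariance of a random matrix was used for a lower bound proportional to the dimension by Braverman et al. [2], and Lemma 4 uses the same principle.

A single linear problem is identified by $n+1$ evaluations, so it cannot account for the term $\sqrt{n\kappa}\,\Lambda$ at high accuracy. Nesting hard problems at decreasing scales is an idea from Nemirovsky and Yudin [20]. Under (2), a skew part of norm $\chi_0$ can be exchanged for an independent one within $O(\chi_0/\sigma)$ digits, apart from logarithmic terms. Lemma 6 achieves this speed, and Theorem 1 shows that the skew part cannot change faster. This is why the two bounds meet at $\sqrt{n\kappa}$ evaluations per digit.
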